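# Sheared Orderings for Accelerated SSOR: $O(h^{-3/7})$ Iterations per Digit for the Three-Dimensional Dirichlet Problem in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the iterative solution of the system

$$Au=b,\qquad A=I-L-U, \tag{1.1}$$

where $A$ is a real symmetric positive definite matrix of order $N$, $L$ is strictly lower triangular, and $U=L^T$. The symmetric successive overrelaxation method (SSOR method) with factor $0<\omega<2$ has the iteration matrix

$$\mathscr S_\omega=I-\omega(2-\omega)(I-\omega U)^{-1}(I-\omega L)^{-1}A. \tag{1.2}$$

After $n$ steps, a semi-iterative method based on (1.2) has multiplied the initial error by $p(\mathscr S_\omega)$, where $p$ is a real polynomial of degree at most $n$ with $p(1)=1$. Writing $S(\cdot)$ for the spectral radius, we put, for $0<\epsilon<1$,

$$n(\epsilon)=\min\{\deg p:\ p(1)=1,\ S(p(\mathscr S_\omega))\le\epsilon\},\qquad \ell=\log(2/\epsilon). \tag{1.3}$$

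Since $\mathscr S_\omega$ is self-adjoint for the inner product $(u,Av)$, the spectral radius in (1.3) is also the energy norm. The best polynomial need not be known. Conjugate gradient acceleration, which is a nonstationary second-degree method, reduces the energy norm of every initial error by the factor $\epsilon$ within $n(\epsilon)$ steps.

Let $\beta$ be the largest eigenvalue of $L+U$, and let

$$\gamma=\sqrt{(1-\beta)/2},\qquad \omega_1=2/(1+2\gamma). \tag{1.4}$$

Young [1, Theorem 3.1 and the note added in proof] showed that the condition

$$S(LU)\le 1/4 \tag{1.5}$$

implies $S(\mathscr S_{\omega_1})\le(1-\gamma)/(1+\gamma)$, and hence $n(\epsilon)=O(\gamma^{-1/2}\ell)$. For the discrete Dirichlet problem with mesh size $h$ on any region in the unit square, he used the natural ordering and the factor

$$\omega_h=2/[1+2\sin(\pi h/2)] \tag{1.6}$$

to obtain

$$n(\epsilon)=O(h^{-1/2}\ell). \tag{1.7}$$

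His argument gives (1.7) in every dimension $d$.

Our first aim is to extend Young's theorem, under the same hypothesis (1.5), from one eigenvalue to the whole spectrum (Theorem 3.1). One consequence is that $n(\epsilon)\le 3N^{1/3}\ell^{2/3}+1$ for all $\omega_1\le\omega<2$, however small $\gamma$ may be.

Our main aim is to lower the exponent in (1.7) without altering the method or the factor. For $d\ge3$ we give an explicit ordering of the mesh points, satisfying (1.5), for which

$$n(\epsilon)=O\big(h^{-d/(2d+1)}\ell\big) \tag{1.8}$$

on every region in the unit cube and for every $\omega_h\le\omega<2$ (Theorem 4.1). In three dimensions $h^{-1/2}$ is thus replaced by $h^{-3/7}$. For these factors, and in the worst case over regions, the exponent in (1.8) is the best possible among all orderings of the cube which satisfy (1.5), while the exact exponent for the natural ordering is $1/2$ for every $d\ge2$ (Theorem 5.2). In the plane we do not lower the power of $h$, but we improve (1.7) to $O(h^{-1/2}\ell^{3/4})$.

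These results assume exact arithmetic; bounds which exploit large outlying eigenvalues need not survive rounding errors [2]. Our constant in (1.8) is also large, and we make no claim about meshes of practical size.

The acceleration of the SSOR method goes back to Sheldon [3] and to Habetler and Wachspress [4]. After [1], the estimate (1.7) was extended to more general equations by Axelsson [5] and Young [6], and conjugate gradient acceleration was studied by Hayes and Young [7]. Gustafsson [8] obtained the same order for modified incomplete factorizations. Chan, Jackson, and Zhu [9] gave estimates and experiments suggesting $O(h^{-1/3})$ iterations for an alternating pair of such factorizations. The influence of the ordering was examined experimentally by Duff and Meurant [10]. Multigrid methods [11] and multilevel factorizations [12] are faster than all of these on model problems, and we do not compete with them. For the point SSOR method itself, with one scalar factor and one ordering, we know of no earlier bound with exponent below $1/2$ in any dimension $d\ge2$.

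We borrow two ideas. The treatment of large outlying eigenvalues is that of Axelsson and Lindskog [13], and its combination with a trace bound is due to Spielman and Woo [14]. Our ordering imitates the enhancement of diffusion by incompressible flows [15], in particular by alternating shear flows (see, for instance, [16]). In analyzing it we use a discrete form of a resolvent argument of Wei [17].

## 2. Semi-iterative Methods and the Distribution of Eigenvalues

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let

$$s=\frac1\omega-\frac12,\qquad R=\tfrac12I-L,\qquad G=(sI+R)^{-1}=\omega(I-\omega L)^{-1}. \tag{2.1}$$

Then $s>0$, $A=R+R^T$, and $I-\mathscr S_\omega=2sG^TGA$. The last matrix is similar to $2sK$, where

$$K=GAG^T=G+G^T-2sGG^T. \tag{2.2}$$

Let $\nu_1\ge\dots\ge\nu_N>0$ be the eigenvalues of $K$. Those of $\mathscr S_\omega$ are $1-2s\nu_j$. Thus $n(\epsilon)$ is the least degree of a polynomial $q$ with $q(0)=1$ and $|q(\nu_j)|\le\epsilon$ for all $j$. In particular, $1\le n(\epsilon)\le N$.

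**Lemma 2.1** (see [13]). *If $\nu_N\ge1/2$, $\tau\ge1$, and at most $k$ of the $\nu_j$ exceed $\tau$, then*

$$n(\epsilon)\le k+\ell\sqrt{\tau/2}+1.$$

*Proof.* The Chebyshev polynomial of degree $r$ for $[1/2,\tau]$, normalized to equal $1$ at the origin, is bounded on that interval by $2\exp(-2r/\sqrt{2\tau})$. Take $r=\lceil\ell\sqrt{\tau/2}\,\rceil$ and multiply by the factors $1-\nu/\nu_j$ with $\nu_j>\tau$. Each of these lies between $0$ and $1$ on the interval. ∎

In the other direction, a dense spectrum forces a high degree. The weight used in the next proof is a familiar device from the theory of incomplete polynomials.

**Lemma 2.2.** *Let $\tau,\delta>0$. If every point of $[0,1]$ is within $\delta$ of one of the numbers $\sqrt{\nu_j/\tau}$, then $n(1/2)\ge1/(100\delta)$.*

*Proof.* We may assume $\delta\le1/100$. Let $n=n(1/2)$, let $q$ be a corresponding polynomial, and put

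$$F(x)=q(\tau x^2)(1-x^2)^n,\qquad F^*=\max_{|x|\le1}|F(x)|\ge1.$$

For $|x|\le1/2$ we have $|q(\tau x^2)|\le(4/3)^nF^*$. The Chebyshev polynomial $T_{2n}$ satisfies $T_{2n}(2)\le16^n$, so its extremal property gives $|q(\tau x^2)|\le(64/3)^nF^*$ for $|x|\le1$. Hence $|F(x)|<F^*$ for $0.98\le|x|\le1$, and $|F(x_0)|=F^*$ for some $x_0\in[0,0.98]$.

By Bernstein's inequality,

$$|F'(x)|\le4nF^*/\sqrt{1-x^2}\le29nF^*,\qquad |x|\le0.99.$$

Evaluating $F$ at a point $\sqrt{\nu_j/\tau}$ within $\delta$ of $x_0$, we get $1/2\ge F^*(1-29n\delta)$. Therefore $n\ge1/(58\delta)$. ∎

## 3. The Spectrum of the SSOR Method

Condition (1.5) says that $P=2L$ satisfies $\|P\|\le1$. We now show that the powers of $P$ control the number of large $\nu_j$. For $\omega=\omega_1$, that is, for $s=\gamma$, part (a) below is Young's theorem.

**Theorem 3.1.** *Let $A$ be as in (1.1), let (1.5) hold, and let $\omega_1\le\omega<2$. Let $m\ge1$, and let $Z$ be any convex combination of $I,P,\dots,P^m$. Then the eigenvalues $1-2s\nu_j$ of $\mathscr S_\omega$ have the following properties:*

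(a) *$1/(1+s)\le\nu_j\le1/(2s)$ for all $j$;*

(b) *$\nu_1+\dots+\nu_N\le4N$;*

(c) *at most $4\|Z\|_F^2$ of the $\nu_j$ exceed $8m$.*

*Consequently,*

$$n(\epsilon)\le3N^{1/3}\ell^{2/3}+1 \tag{3.1}$$

*and*

$$n(\epsilon)\le4\|Z\|_F^2+2\ell\sqrt m+1. \tag{3.2}$$

*Proof.* In the sense of quadratic forms, (1.5) gives

$$RR^T=\tfrac12A-(\tfrac14I-LU)\le\tfrac12A,\qquad R^TR=\tfrac12A-(\tfrac14I-UL)\le\tfrac12A. \tag{3.3}$$

Since $s\le\gamma$, we also have $s^2I\le\frac12A$. Thus

$$(sI+R)(sI+R)^T=s^2I+sA+RR^T\le(1+s)A.$$

The left member equals $2sA+(sI-R)(sI-R)^T$, and so it is at least $2sA$. Multiplying by $G$ on the left and by $G^T$ on the right, we obtain (a).

By (2.2), each diagonal element of $K$ is at most $2\omega<4$. This gives (b).

To prove (c), let $\mathscr V$ be the span of the eigenvectors of $K$ with $\nu_j>8m$. For $u\in\mathscr V$ and $v=Gu$, (2.2) gives

$$8m\|u\|^2\le(u,Ku)\le2\|u\|\,\|v\|.$$

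Moreover, $\|u\|^2=s^2\|v\|^2+s(v,Av)+\|Rv\|^2\ge\|Rv\|^2$. Hence

$$\|v-Pv\|=2\|Rv\|\le\|v\|/(2m).$$

Since $\|P\|\le1$, it follows that $\|v-P^jv\|\le\|v\|/2$ for $0\le j\le m$. Therefore $\|Zv\|\ge\|v\|/2$ for all $v\in G\mathscr V$. Summing the squares over an orthonormal basis of $G\mathscr V$, we get $\dim\mathscr V\le4\|Z\|_F^2$.

The matrix $L+U$ has trace zero, so $\beta\ge0$, $s\le\gamma<1$, and $\nu_N\ge1/2$. Lemma 2.1 with $\tau=8m$ now gives (3.2). If $\ell\ge N$, then (3.1) follows from $n(\epsilon)\le N$. Otherwise we apply the lemma with $\tau=2(N/\ell)^{2/3}$ and, by (b), with $k=4N/\tau$. ∎

## 4. The Dirichlet Problem

Let $h=1/M$, where $M\ge2$ is an integer. We identify the interior mesh points of the unit cube with $Q=\{1,\dots,M-1\}^d$. A *region* is any nonempty subset $\Omega$ of $Q$, and $N$ is the number of its points. The matrix $A$ of the discrete Dirichlet problem on $\Omega$ has unit diagonal, the element $-1/(2d)$ for each pair of adjacent points, and zeros elsewhere. It is a principal submatrix of the matrix for $Q$. Hence $\beta\le\cos\pi h$ and $\omega_h\ge\omega_1$.

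From now on $C$ and $c$ denote positive constants which depend only on $d$.

We shall order all of $\mathbb Z^d$ and give $\Omega$ the induced ordering. Write a point as $(x,z)$ with $x\in\mathbb Z^{d-1}$ and $z\in\mathbb Z$. The *layers* $z=\text{const}$ are taken in order of increasing $z$. A layer is *plain* if its points are taken in lexicographic order. The natural ordering is the one in which every layer is plain.

Let $d\ge3$. For an axis $a\in\{1,\dots,d-1\}$, let $a'=a+1$ if $a<d-1$ and $a'=1$ if $a=d-1$. Thus $a'\ne a$. For a positive integer $w$, let $\sigma_w(y)=(-1)^{\lfloor y/w\rfloor}$. In a layer of *type* $(a,w)$, the lines parallel to the unit vector $e_a$ are taken in the lexicographic order of their remaining coordinates, and each line is traversed in the direction

$$\sigma_w(x_{a'}-z)\,e_a. \tag{4.1}$$

Fix $B=2\cdot10^6d$. For an integer $J\ge0$, let $t=4^J$. A *cycle* consists of $t$ plain layers followed by one *stage* for each pair $(a,j)$ with $1\le a\le d-1$ and $0\le j\le J$, in any fixed order. The stage $(a,j)$ consists of $B4^j$ consecutive layers of type $(a,2^j)$. The number $\Lambda$ of layers in a cycle satisfies

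$$t\le\Lambda\le2dBt. \tag{4.2}$$

Periodic repetition of the cycle defines the *sheared ordering of level $J$*.

In both the natural and the sheared orderings, each point of $\mathbb Z^d$ has $d$ earlier and $d$ later neighbors. The row and column sums of $L$ are therefore at most $1/2$, and (1.5) holds for every region.

**Theorem 4.1.** *Let $\Omega$ be any region and let $\omega_h\le\omega<2$.*

(a) *If $d\ge3$, then for the sheared ordering of level $J$, with $t=4^J$,*

$$n(\epsilon)\le C\,(Nt^{-d}+t^{1/2}\ell). \tag{4.3}$$

*In particular, if $t$ is the least power of $4$ with $t\ge h^{-2d/(2d+1)}$, then*

$$n(\epsilon)\le Ch^{-d/(2d+1)}\ell. \tag{4.4}$$

(b) *If $d=2$, then for the natural ordering*

$$n(\epsilon)\le CN^{1/4}\ell^{3/4}\le Ch^{-1/2}\ell^{3/4}. \tag{4.5}$$

The proof uses the random walk $X_0,X_1,\dots$ on $\mathbb Z^d$ which moves at each step to one of the $d$ later neighbors, each with probability $1/d$. The matrix $P^T=2U$ is the restriction of its transition matrix to $\Omega$. Thus

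$$0\le\big((P^T)^j\big)_{pq}\le\Pr(X_j=q\mid X_0=p),\qquad p,q\in\Omega. \tag{4.6}$$

In crossing $t$ plain layers the walk spreads sideways over a distance of order $t^{1/2}$. We shall see that one cycle spreads it over a distance of order $t$. This makes the first term of (3.2) small.

Within a layer we use the coordinates $y=x-z\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. A step to the next layer changes $y$ by $-\mathbf 1$. On square-summable functions on $\mathbb Z^{d-1}$, define

$$(E_jf)(y)=f(y-e_j),\qquad E=E_1\cdots E_{d-1}.$$

For a plain layer let $W=\sum_jE_j$. For a layer of type $(a,w)$ let

$$(Wf)(y)=f\big(y-\sigma_w(y_{a'})e_a\big)+\sum_{j\ne a}f(y-e_j).$$

In both cases $W$ is a sum of $d-1$ permutation operators.

Suppose that the walk enters a layer with probability distribution $f$. The expected numbers of visits to the points of that layer are given by

$$\sum_{n\ge0}(W/d)^nf=d(dI-W)^{-1}f. \tag{4.7}$$

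It enters the next layer with the probability distribution $\Phi f$, where

$$\Phi=E^{-1}(dI-W)^{-1},\qquad \|\Phi\|\le1. \tag{4.8}$$

We use the Fourier transform under which $E_j$ becomes multiplication by $e^{i\theta_j}$, $|\theta_j|\le\pi$. For a layer of type $(a,w)$, transformation in all coordinates except $y_{a'}$ decomposes $\Phi$ into contractions $\Phi(\theta)$ acting on square-summable sequences on $\mathbb Z$.

**Lemma 4.2.** *For a layer of type $(a,w)$, if $w^{-2}\le|\theta_a|\le\pi$, then $\|\Phi(\theta)^{Bw^2}\|\le1/4$.*

*Proof.* We fix $\theta$, suppress it from the notation, and write $y$ for $y_{a'}$ and $Y$ for $E_{a'}$. Let $\delta=1/200$. We first show that for $|\zeta|=1$ the operator $H=dI-W-\bar\zeta E^{-1}$ satisfies

$$\|Hf\|\ge\delta^2w^{-2}\|f\|. \tag{4.9}$$

We can write $\bar\zeta E^{-1}=\eta^2Y^{-1}$, where $|\eta|=1$ and $\operatorname{Re}\eta\ge0$. The unitary substitution $f(y)\mapsto\eta^{-y}f(y)$ changes $Y+\eta^2Y^{-1}$ into $\eta(Y+Y^{-1})$. With $D=I-Y$, we may therefore assume that

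$$H=V+\eta D^*D,\qquad V(y)=d-2\eta-e^{i\theta_a\sigma_w(y)}-\sum_{j\ne a,a'}e^{i\theta_j}.$$

The last sum has $d-3$ terms.

Suppose that $\|f\|=1$ and $\|Hf\|<\delta^2w^{-2}$. Since $\|Df\|^2\le4$,

$$\operatorname{Re}(f,Hf)\ge1-\cos\theta_a+2(1-\operatorname{Re}\eta)+(\operatorname{Re}\eta)\|Df\|^2\ge1-\cos\theta_a+\tfrac12\|Df\|^2.$$

It follows that $|\theta_a|<\pi/2$, and that

$$|\sin\theta_a|\ge\tfrac12w^{-2},\qquad\|Df\|\le2\delta/w. \tag{4.10}$$

The function $V$ takes two values, on alternate blocks of $w$ integers, and their difference has modulus $2|\sin\theta_a|$. One of them, say $V_*$, thus satisfies $|V_*|\ge\frac12w^{-2}$. Let

$$\chi(y)=w^{-1}\operatorname{dist}\big(y,\{V\ne V_*\}\big).$$

Then $0\le\chi\le1$ and $|\chi(y)-\chi(y-1)|\le1/w$. Also, $\chi$ has period $2w$ and mean value at least $1/8$. For $0\le r<2w$ we have

$$\Big|\sum\chi|f|^2-\sum\chi|Y^rf|^2\Big|\le2\|f-Y^rf\|\le4w\|Df\|\le8\delta.$$

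Averaging over $r$ gives $\sum\chi|f|^2\ge1/8-8\delta\ge1/16$. On the other hand,

$$(\chi f,Hf)=V_*\sum\chi|f|^2+\eta\,(D(\chi f),Df),$$

and $\|D(\chi f)\|\le\|Df\|+1/w\le2/w$. Hence

$$\tfrac1{32}w^{-2}\le(\delta^2+4\delta)w^{-2}\le\tfrac1{40}w^{-2}.$$

This contradiction proves (4.9).

Any $g$ can be written as $(dI-W)f$, and then $\|g\|\le2d\|f\|$ and $(\zeta I-\Phi)g=\zeta Hf$. Thus

$$\|(\zeta I-\Phi)g\|\ge\rho\|g\|\quad\text{for }|\zeta|=1,\qquad\rho=\delta^2/(2dw^2). \tag{4.11}$$

We pass from (4.11) to the powers of $\Phi$ by a cutoff in time, as in [17]. Let $m=Bw^2$. Put $\alpha_n=\sin(\pi n/m)$ and $g_n=\alpha_n\Phi^ng$ for $0\le n\le m$, and put $g_n=0$ for all other integers $n$. Then

$$g_{n+1}-\Phi g_n=(\alpha_{n+1}-\alpha_n)\Phi^{n+1}g,\qquad0\le n<m,$$

and the left member vanishes for all other $n$. Apply (4.11) to $\sum_n\zeta^{-n}g_n$ and use Parseval's identity in $\zeta$. Since $\Phi$ is a contraction, we get

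$$\rho^2\,\frac m2\,\|\Phi^mg\|^2\le\rho^2\sum_n\|g_n\|^2\le\sum_n\|g_{n+1}-\Phi g_n\|^2\le\frac{\pi^2}m\|g\|^2.$$

As $m\rho=25$, this gives $\|\Phi^m\|\le\sqrt2\,\pi/25<1/4$. ∎

In order to treat the two orderings together, we agree that a cycle of the natural ordering consists of $\Lambda=t$ plain layers, where $t$ is any positive integer. Let $\kappa=d-1$ for the sheared ordering and $\kappa=(d-1)/2$ for the natural ordering.

**Lemma 4.3.** *Let $\Pi$ be the product of the operators (4.8) over one cycle. Then $\|\Pi f\|^2\le Ct^{-\kappa}$ for every probability distribution $f$.*

*Proof.* The Fourier transform of $f$ is bounded by $1$. The operator of a plain layer is a Fourier multiplier of modulus

$$\Big|d-\sum_je^{i\theta_j}\Big|^{-1}\le\Big[1+\sum_j(1-\cos\theta_j)\Big]^{-1}\le e^{-c|\theta|^2}. \tag{4.12}$$

For the natural ordering the result follows from Parseval's identity.

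For the sheared ordering, let $w=2^J=t^{1/2}$, and let $\langle\xi\rangle$ be the distance from $\xi$ to $(\pi/w)\mathbb Z$. Define $\mu_j(\xi)=1/4$ if $\langle\xi\rangle\ge4^{-j}$ and $\mu_j(\xi)=1$ otherwise. Let $M_{a,j}$ be the Fourier multiplier $\mu_j(\theta_a)$, and let $\Psi_{a,j}$ be the product of the operators (4.8) over the stage $(a,j)$. Since $\langle\xi\rangle\le|\xi|$, Lemma 4.2 shows that $\Psi_{a,j}M_{a,j}^{-1}$ is a contraction.

The period of each $\sigma_{2^j}$, $j\le J$, divides $2w$. Every stage therefore commutes with the translations $E_a^{2w}$. Each $M_{a,j}$ is a bounded function of $E_a^{2w}$, so it commutes with every stage. It follows that the product of all the stages is a contraction times the multiplier $\prod_a\mu(\theta_a)$, where $\mu=\mu_0\mu_1\cdots\mu_J$. By (4.12),

$$\|\Pi f\|^2\le\Big[\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2ct\xi^2}\mu(\xi)^2\,d\xi\Big]^{d-1}. \tag{4.13}$$

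If $\langle\xi\rangle\ge1/t$, let $j$ be the least nonnegative integer with $4^{-j}\le\langle\xi\rangle$. Then $\langle\xi\rangle\le4^{1-j}$ and $\mu(\xi)=4^{j-J-1}$. Hence for all $\xi$

$$\mu(\xi)\le\min\{1,\ 1/(t\langle\xi\rangle)\},$$

and the integral of $\mu^2$ over one period $\pi/w$ is at most $4/t$. Since $t=w^2$, the integral in (4.13) is at most

$$\frac8t\sum_{n\ge0}e^{-2c\pi^2n^2}\le\frac Ct.$$

This proves the lemma. ∎

*Proof of Theorem 4.1.* Let $m=4d\Lambda$ and

$$Z=\frac1m\sum_{j=m+1}^{2m}P^j.$$

We estimate the row of $Z^T$ belonging to a point $p$ in the layer $z_0$, using (4.6) and the walk started at $p$.

Consider first the points $q$ in layers $z<z_0+2\Lambda$. The number of changes of layer in the first $m$ steps is binomial with mean $4\Lambda$. By Chernoff's inequality it is less than $2\Lambda$ with probability at most $e^{-\Lambda/2}$. Since the walk never returns to an earlier layer, the corresponding elements of the row have sum at most $e^{-\Lambda/2}$. The sum of their squares is at most $e^{-t}$.

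Next let $z\ge z_0+2\Lambda$. The walk crosses a complete cycle before it enters the layer $z$. By Lemma 4.3 and (4.8), its distribution on entering has squared norm at most $Ct^{-\kappa}$. By (4.7), the expected numbers of visits $g(q)$ satisfy $\sum_q g(q)^2\le Ct^{-\kappa}$, the sum being taken over this layer. The element $(Z^T)_{pq}$ is at most $g(q)/m$, and it vanishes if $z>z_0+2m$.

Adding over the layers and over the rows, we find

$$\|Z\|_F^2\le N\big(e^{-t}+2m\cdot Ct^{-\kappa}m^{-2}\big)\le CNt^{-\kappa-1}. \tag{4.14}$$

Now apply (3.2) with $2m$ in place of $m$. By (4.2),

$$n(\epsilon)\le C\,(Nt^{-\kappa-1}+t^{1/2}\ell).$$

For the sheared ordering this is (4.3), and (4.4) follows because $N\le h^{-d}$. For the natural ordering in the plane, $\kappa=1/2$. If $\ell<N$, we obtain (4.5) by taking $t=\lceil\sqrt{N/\ell}\,\rceil$. If $\ell\ge N$, we use $n(\epsilon)\le N$. ∎

The theorem remains true if the elements $-1/(2d)$ of $A$ are replaced, symmetrically, by any real numbers of no greater modulus. Indeed, the bounds on $\|L\|$, on $\beta$, and on the moduli of the elements of $Z$ are unaffected. After diagonal scaling, this covers the usual difference equations for $-\Delta u+\varphi u=f$ with any $\varphi\ge0$.

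## 5. Lower Bounds

We now construct regions whose spectra satisfy the hypothesis of Lemma 2.2. Each region is a union of pieces, and each piece supplies one eigenvalue near a prescribed position. We call subsets of $Q$ *separated* if they are disjoint and no point of one is adjacent to a point of another.

**Lemma 5.1.** *Let $Q$ be ordered so that (1.5) holds, let $k$ be a positive integer, and let $0<s\le1/(24k^2)$. Suppose that $Q$ contains $k$ separated sets, for each of which the associated matrix $R$ admits a vector $v\ne0$ with*

$$\|Rv\|\le\|v\|/(4k^2). \tag{5.1}$$

*Then $n(1/2)\ge k/300$ for some region.*

*Proof.* Consider one of the sets. Its matrix $L$ is a submatrix of that for $Q$, so $\|L\|\le1/2$. Let $G_r$ and $K_r$ be the matrices (2.1) and (2.2) for its first $r$ points. Since $G$ is lower triangular, these are the leading principal submatrices of $G$ and $K$. Let $\lambda_r$ be the largest eigenvalue of $K_r$.

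In passing from $K_r$ to $K_{r+1}$ the trace increases by at most $4$. By interlacing, none of the $r$ largest eigenvalues decreases, and the remaining eigenvalue is positive. Hence

$$\lambda_1\le4,\qquad0\le\lambda_{r+1}-\lambda_r\le4. \tag{5.2}$$

We claim that $\lambda_r\ge k^2$ for some $r$. By (5.1),

$$\|G\|\ge[s+1/(4k^2)]^{-1}\ge2k^2,$$

whereas $\|G_1\|=\omega<2k^2$. The last row of $G_{r+1}$ is $(\omega l^TG_r,\ \omega)$, where $l^T$ is part of a row of $L$ and so $\|l\|\le1/2$. Thus

$$\|G_{r+1}\|\le2\|G_r\|+\omega\le3\|G_r\|.$$

For some $r$, therefore, $2k^2\le\|G_r\|\le6k^2\le1/(4s)$. The elements of $G_r$ are nonnegative. Hence the largest eigenvalue of $G_r+G_r^T$ equals its norm and is at least $\|G_r\|$. By (2.2),

$$\lambda_r\ge\|G_r\|-2s\|G_r\|^2\ge\tfrac12\|G_r\|\ge k^2,$$

as claimed.

By (5.2) and the claim, for $j=1,\dots,k$ the $j$th set has an initial segment whose matrix $K$ has an eigenvalue in $[j^2,j^2+4]$. Let $\Omega$ be the union of these segments. Since they are separated, all these numbers are eigenvalues of the matrix $K$ for $\Omega$. Lemma 2.2 applies with $\tau=k^2$ and $\delta=3/k$. ∎

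**Theorem 5.2.** *Let $\omega_h\le\omega<2$.*

(a) *If $d\ge1$, then for every ordering of $Q$ satisfying (1.5) there is a region for which, in the induced ordering,*

$$n(1/2)\ge ch^{-d/(2d+1)}.$$

(b) *If $d\ge2$, then for the natural ordering there is a region for which*

$$n(1/2)\ge ch^{-1/2}.$$

*Proof.* Let $c_0>0$ be a sufficiently small constant depending on $d$. Take $k=\lfloor c_0M^{d/(2d+1)}\rfloor$ in case (a) and $k=\lfloor c_0M^{1/2}\rfloor$ in case (b). Since $n(1/2)\ge1$, we may assume that $k\ge1$. In both cases $s\le\pi h/2\le1/(24k^2)$. It remains to find the sets required by Lemma 5.1.

(a) Let $r=7k^2$. The cube $Q$ contains $\lfloor M/r\rfloor^d$ separated cubes with $r-1$ points on a side, and this number is at least $k$ if $c_0$ is small. For each of these cubes the least eigenvalue of $A$ is $1-\cos(\pi/r)\le\pi^2/(2r^2)$. By (3.3), a corresponding eigenvector satisfies

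$$\|Rv\|\le\frac\pi{2r}\|v\|\le\frac{\|v\|}{4k^2}.$$

(b) We use the coordinates $y=x-z\mathbf 1$ of Section 4. For an integer $r\ge2$, consider the set

$$\Gamma=\{(y,z):\ 0<z<r^2,\ \ 0<y_j<r\ \text{ for }1\le j\le d-1\}.$$

Fix a smooth function $\phi$ which is positive on $(0,1)$ and zero elsewhere, and let

$$v(y,z)=\phi(z/r^2)\prod_j\phi(y_j/r).$$

Since $v$ vanishes outside $\Gamma$, at each point of $\Gamma$ we have

$$2(Rv)(y,z)=v(y,z)-\frac1d\Big[v(y+\mathbf 1,z-1)+\sum_jv(y-e_j,z)\Big].$$

In the Taylor expansion of the right member, the first derivatives with respect to $y$ cancel. The first derivative with respect to $z$ and all second derivatives are $O(r^{-2})$. Since $\|v\|^2$ is at least a constant times the number of points of $\Gamma$, it follows that $\|Rv\|\le Cr^{-2}\|v\|$. Thus (5.1) holds for $r=C_1k$, where $C_1$ is a sufficiently large integer depending on $d$.

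The translates of $\Gamma$ by $jre_1$, $0\le j<k$, are separated. They lie in $Q$ provided that $kr+r^2\le M$, which is true if $c_0$ is small. ∎

Part (a) with $d=1$ shows that the power $N^{1/3}$ in (3.1) cannot be lowered under the hypotheses of Theorem 3.1. For $d\ge3$ and $\omega_h\le\omega<2$, Theorems 4.1 and 5.2 show that the largest value of $n(1/2)$ over all regions, minimized over the orderings of $Q$ which satisfy (1.5), has the exact order $h^{-d/(2d+1)}$. For the natural ordering with $\omega=\omega_h$ and $d\ge2$, the exact order is $h^{-1/2}$, by (1.7) and part (b).

The regions in Theorem 5.2 depend on the ordering and on $\omega$, and the theorem does not treat factors below $\omega_h$ or orderings which violate (1.5). In the plane, our results place the best exponent for orderings satisfying (1.5) between $2/5$ and $1/2$, and we have not determined it.
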